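\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SH}{\mathcal{S}^2_T\times\mathcal{H}^2_T}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Control and zero-sum games of mean-field type]{A short proof of the saddle-point theorem for zero-sum stochastic differential games of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{60H10, 49N70, 93E20}
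\keywords{mean-field, weak solution, backward SDE, optimal control, zero-sum game, saddle-point}

\begin{abstract}
We give a short proof of the theorem of Djehiche and Hamad\`ene that a common saddle-point of the Hamiltonian and of the terminal payoff is a saddle-point of a zero-sum game of mean-field type. As in their work, the payoffs are bounded, the drift has linear growth and is Lipschitz in the law for total variation, and the diffusion matrix is uncontrolled and Lipschitz, with an inverse of polynomial growth. The proof rests on one submartingale inequality and needs no comparison theorem for backward SDEs. The Hamiltonian is evaluated along the bounded solution of its backward SDE, which we construct. An example shows that an arbitrary square integrable solution cannot be used instead.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This note concerns the zero-sum game of mean-field type studied by Djehiche and Hamad\`ene \cite{DH}. Two players choose controls $u$ and $v$. These determine a law $P^{u,v}$ on path space under which
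\begin{equation}\label{sde}
dx_t=f(t,x_.,P^{u,v}\circ x_t^{-1},u_t,v_t)\,dt+\sigma(t,x_.)\,dW^{u,v}_t,\qquad x_0=\xi\in\R^d,
\end{equation}
with $W^{u,v}$ a Brownian motion. The first player minimizes, and the second maximizes,
\begin{equation}\label{payoff}
J(u,v):=E^{u,v}\Big[\int_0^T h(t,x_.,P^{u,v}\circ x_t^{-1},u_t,v_t)\,dt+g(x_T,P^{u,v}\circ x_T^{-1})\Big].
\end{equation}
Here $h$ and $g$ are bounded, $f$ has linear growth and is Lipschitz in the law for total variation, and $\sigma$ is Lipschitz, of linear growth, and has an inverse of polynomial growth.

Let $(\underline Y,\underline Z)$ solve the backward SDE (BSDE) whose data are the lower Hamiltonian and the lower terminal payoff of the game. The main theorem of \cite{DH}, Theorem 5.3 there, supposes that $(u^*,v^*)$ is a saddle-point both of the Hamiltonian at $\underline Z$ and of the terminal payoff. It concludes that $\underline Y_t$ is the value of the game at every time $t$, and that
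\[
J(u^*,v)\le J(u^*,v^*)\le J(u,v^*)\qquad\text{for all } u,v.
\]
It depends on the construction of $P^{u,v}$ (\cite[Theorem 3.1]{DH}), and its one-player case is the optimality criterion \cite[Theorem 4.7]{DH}. We prove all three statements.

The proof in \cite{DH} follows the BSDE method of Hamad\`ene and Lepeltier \cite{HL}. Besides the lower and upper equations, it uses a linear BSDE for each pair of controls and a nonlinear BSDE for each control of either player. These are tied together by comparison and uniqueness theorems for drivers with an unbounded random Lipschitz constant. The analogous theory for Markov chains \cite{CDT} also relies on comparison of BSDEs.

Our argument uses the lower equation alone. The sum of $\underline Y$ and the accumulated running payoff is bounded. By hypothesis, its drift is nonnegative under $P^{u,v^*}$ and nonpositive under $P^{u^*,v}$. Taking conditional expectations gives both saddle inequalities. This is all there is to the proof; see Proposition \ref{key} and Theorem \ref{game}. The Isaacs condition along $\underline Z$, a separate assumption in \cite{DH}, comes out as a consequence. The idea is the martingale optimality principle of Davis and Varaiya \cite{DV}, which was applied to games without mean-field terms by Elliott \cite{El} and by Davis and Elliott \cite{DE}. The closest step in \cite{DH} is Proposition 4.5, where the same change of measure is applied to the difference of two BSDE solutions.

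Most of the remaining text shows that the objects in the statement exist. For the laws $P^{u,v}$ we keep the contraction in total variation from \cite{DH}, where it is derived from the theory of Hellinger processes. Lacker \cite{La} obtains it from relative entropy and Pinsker's inequality when $\sigma^{-1}f$ is bounded, and Han \cite{Han} extends that method to interactions of linear growth. We need only $1-e^{-y}\le y$. The solvability of the BSDE, which \cite{DH} quotes from \cite{HL}, is reduced here to the Lipschitz case by stopping. Thus the only result we import, beyond textbook stochastic calculus, is the theorem of Pardoux and Peng \cite{PP}.

One point of the statement has to be made precise. In \cite{DH} the BSDEs are taken to have a unique square integrable solution. We work with the unique solution whose first component is bounded. It is square integrable, so it is the solution of \cite{DH} whenever the latter is unique. The final remark shows that a second square integrable solution can exist under the stated assumptions, and that it need not give the value of the game.

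Section \ref{prelim} contains two facts about changes of measure, and Section \ref{mf} constructs the mean-field dynamics. Section \ref{control} treats the submartingale inequality, the BSDE and the control problem. Section \ref{zero-sum} treats the game.

\section{Preliminaries}\label{prelim}

Write $x$ for the coordinate process on $\Omega:=\mathcal C([0,T];\R^d)$, $(\F^0_t)$ for its filtration, and $|w|_t:=\sup_{s\le t}|w_s|$. One constant $K>0$ serves in all the assumptions, while the value of $C$ may vary. The $d\times d$ matrix $\sigma_t=\sigma(t,x_.)$ satisfies the following conditions.
\begin{itemize}
\item[(A1)] $\sigma$ is progressively measurable for $(\F^0_t)$.
\item[(A2)] $\sigma$ is invertible and, for some $\alpha\ge0$ and all $t,w,\bar w$,
\begin{gather*}
|\sigma(t,w)-\sigma(t,\bar w)|\le K|w-\bar w|_t,\\
|\sigma(t,w)|\le K(1+|w|_t),\qquad |\sigma^{-1}(t,w)|\le K(1+|w|_t^\alpha).
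\end{gather*}
\end{itemize}
Let $P$ be the law of the strong solution of $dx_t=\sigma_t\,dW_t$, $x_0=\xi$. Under $P$, the process $W:=\int_0^\cdot\sigma_t^{-1}dx_t$ is a Brownian motion, and $x$ and $W$ generate the same completed filtration $(\F_t)$. The word \emph{progressive} refers to this filtration, and \emph{a.e.} refers to $dt\otimes dP$. The spaces $\mathcal S^2_T$ and $\mathcal H^2_T$ consist, respectively, of the continuous adapted $Y$ with $E\sup_t|Y_t|^2<\infty$ and of the progressive $Z$ with $E\int_0^T|Z_t|^2dt<\infty$.

For probability measures $\mu,\nu\in\mathcal P(\R^d)$ and $Q,Q'\in\mathcal P(\Omega)$, put
\[
d_{TV}(\mu,\nu):=2\sup_B|\mu(B)-\nu(B)|,\qquad D_t(Q,Q'):=2\sup_{A\in\F_t^0}|Q(A)-Q'(A)|.
\]
Then $d_{TV}(Q\circ x_t^{-1},Q'\circ x_t^{-1})\le D_t(Q,Q')\le D_T(Q,Q')$, and the metric $D_T$ is complete.

Let $\B$ be the set of progressive $\R^d$-valued processes $\beta$ with $|\beta_t|\le K(1+|x|_t)$. With $\mathcal E(M):=\exp(M-\frac12\langle M\rangle)$, define for $\beta\in\B$
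\[
L^\beta:=\mathcal E\Big(\int_0^\cdot\sigma_t^{-1}\beta_t\cdot dW_t\Big),\qquad dP^\beta:=L^\beta_T\,dP,\qquad W^\beta:=W-\int_0^\cdot\sigma_t^{-1}\beta_t\,dt .
\]
We localize with
\[
\tau_n:=\inf\{t:|x_t|\ge n\}\wedge T,\qquad A_n:=\{|x|_T<n\}.
\]
Note that $A_n\uparrow\Omega$, that $\tau_n=T$ on $A_n$, and that $|x|_{\tau_n}\ge n$ off $A_n$. The first lemma is standard (compare \cite[Proposition A.1]{EH}).

\begin{lemma}\label{girsanov}
For $\beta\in\B$, the measure $P^\beta$ is a probability equivalent to $P$. Under it, $W^\beta$ is a Brownian motion and $dx_t=\beta_t\,dt+\sigma_t\,dW^\beta_t$. For $p\ge1$,
\begin{equation}\label{moments}
E^\beta[|x|_T^p]\le C_p,
\end{equation}
where $C_p$ depends only on $p,T,\xi$ and the linear growth constants of $\beta$ and $\sigma$.
\end{lemma}

\begin{proof}
We may take $p\ge2$. Let $\beta^n_t:=\beta_t\ind_{\{t<\tau_n\}}$. Since $\sigma^{-1}\beta^n$ is bounded, Girsanov's theorem applies to $\beta^n$. By the Burkholder--Davis--Gundy inequality and linear growth, the bounded function $\varphi(t):=E^{\beta^n}[|x|^p_{t\wedge\tau_n}]$ satisfies $\varphi(t)\le C(1+\int_0^t\varphi(s)ds)$, with $C$ independent of $n$. Gronwall's lemma gives $\varphi(T)\le C_p$. As $L^\beta_T=L^{\beta^n}_T$ on $A_n$,
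\[
1\ge E[L^\beta_T\ind_{A_n}]=P^{\beta^n}(A_n)\ge1-C_2n^{-2},\qquad E[L_T^\beta|x|_T^p\ind_{A_n}]\le C_p .
\]
Letting $n\to\infty$ gives $E[L^\beta_T]=1$ and \eqref{moments}. Girsanov's theorem now applies to $\beta$.
\end{proof}

The second lemma is a crude form of Pinsker's inequality, with a direct proof.

\begin{lemma}\label{tv}
For $\beta,\gamma\in\B$ and $t\le T$,
\[
D_t^2(P^\beta,P^\gamma)\le 4I,\qquad\text{where}\quad I:=E^\beta\int_0^t|\sigma_s^{-1}(\gamma_s-\beta_s)|^2ds .
\]
\end{lemma}

\begin{proof}
Since $D_t\le2$, we may assume $I\le1$. We have $L^\gamma/L^\beta=\mathcal E(N)$, where $N:=\int_0^\cdot\sigma_s^{-1}(\gamma_s-\beta_s)\cdot dW^\beta_s$. Under $P^\beta$, the variable $N_t$ has mean zero and variance $I$. Using $1-e^{-y}\le y$, we get
\[
D_t(P^\beta,P^\gamma)=2E^\beta\big[(1-\mathcal E_t(N))^+\big]\le E^\beta\big[2N_t^-+\langle N\rangle_t\big]=E^\beta|N_t|+I\le2\sqrt I .\qedhere
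\]
\end{proof}

\section{The diffusion of mean-field type}\label{mf}

Consider $b:[0,T]\times\Omega\times\mathcal P(\R^d)\to\R^d$ with the following properties.
\begin{itemize}
\item[(A3)] $b^Q_t:=b(t,x_.,Q\circ x_t^{-1})$ is progressive for each $Q\in\mathcal P(\Omega)$.
\item[(A4)] $|b(t,w,\mu)-b(t,w,\nu)|\le K\,d_{TV}(\mu,\nu)$.
\item[(A5)] $|b(t,w,\mu)|\le K(1+|w|_t)$.
\end{itemize}

\begin{theorem}\label{fixed}
Under {\rm(A1)--(A5)}, the map $\Phi(Q):=P^{b^Q}$ has exactly one fixed point in $\mathcal P(\Omega)$. The fixed point satisfies \eqref{moments} for all $p\ge1$.
\end{theorem}

\begin{proof}
By (A2) and \eqref{moments}, $E^\beta|\sigma_s^{-1}|^2$ is bounded uniformly in $s$ and in $\beta\in\B$. So Lemma \ref{tv} and (A4) give a constant $\lambda>0$ such that
\[
D_t^2(\Phi(Q),\Phi(Q'))\le \lambda\int_0^tD_s^2(Q,Q')\,ds .
\]
Let $\rho:=\sup_{t\le T}e^{-2\lambda t}D_t$, a complete metric equivalent to $D_T$. The right-hand side is at most $\frac14e^{4\lambda t}\rho^2(Q,Q')$. Hence $\Phi$ contracts $\rho$ by the factor $\frac12$ and has a unique fixed point. The bound \eqref{moments} holds on the whole range of $\Phi$.
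\end{proof}

\begin{remark}\label{P2}
It is enough that $b$ be defined, and (A3)--(A5) hold, for laws with a finite second moment. Indeed, $\Phi$ takes its values in $\{Q:E_Q|x|_T^2\le C_2\}$. This set is closed, because each map $Q\mapsto E_Q[|x|_T^2\wedge n]$ is continuous, so the contraction can be run there.
\end{remark}

\section{Optimal control of the mean-field diffusion}\label{control}

Let $\U$ be the set of progressive processes with values in a compact metric space $U$. The drift $f(t,w,\mu,a)\in\R^d$, the running payoff $h(t,w,\mu,a)\in\R$ and the terminal payoff $g(y,\mu)\in\R$ are measurable and satisfy the following conditions.
\begin{itemize}
\item[(B1)] For $u\in\U$ and $Q\in\mathcal P(\Omega)$, evaluating $f$ and $h$ at $(t,x_.,Q\circ x_t^{-1},u_t)$ gives progressive processes, and $g(x_T,Q\circ x_T^{-1})$ is $\F_T$-measurable.
\item[(B2)] $|f(t,w,\mu,a)-f(t,w,\nu,a)|\le K\,d_{TV}(\mu,\nu)$.
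\item[(B3)] $|f(t,w,\mu,a)|\le K(1+|w|_t)$.
\item[(B4)] $|h|\le K$ and $|g|\le K$.
\end{itemize}
In \cite{DH}, the functions $h$ and $g$ are also Lipschitz in the law, and $f$ and $h$ are Lipschitz in the action. We shall not need this.

For $u\in\U$, let $P^u$ be the fixed point of Theorem \ref{fixed} for the drift $b(t,w,\mu)=f(t,w,\mu,u_t(w))$. Write $f^u_t$ and $h^u_t$ for the values of $f$ and $h$ at $(t,x_.,P^u\circ x_t^{-1},u_t)$, and $g^u:=g(x_T,P^u\circ x_T^{-1})$. Then $f^u\in\B$, $P^u=P^{f^u}$, and $W^u:=W^{f^u}$ is a $P^u$-Brownian motion. The conditional payoff and the Hamiltonian are
\begin{equation}\label{Yu}
Y^u_t:=E^u\Big[g^u+\int_t^Th^u_s\,ds\,\Big|\,\F_t\Big],\qquad H_t(z,u):=h^u_t+z\sigma_t^{-1}f^u_t,
\end{equation}
where $z\in\R^d$ is a row vector. The cost of $u$ is $J(u)=Y^u_0$.

The next proposition is the heart of the note.

\begin{proposition}[Submartingale inequality]\label{key}
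Let $Y$ be a bounded continuous adapted process with $dY_t=-a_t\,dt+Z_t\,dW_t$, where $a$ and $Z$ are progressive and $\int_0^T(|a_t|+|Z_t|^2)dt<\infty$ a.s. Let $u\in\U$. If
\[
a_t\le H_t(Z_t,u)\quad\text{a.e.}\qquad\text{and}\qquad Y_T\le g^u\quad\text{a.s.},
\]
then $Y_t\le Y^u_t$ a.s. for every $t$. The same holds with all three inequalities reversed.
\end{proposition}

\begin{proof}
The process $M:=Y+\int_0^\cdot h^u_s\,ds$ is bounded, and
\[
dM_t=\big(H_t(Z_t,u)-a_t\big)\,dt+Z_t\,dW^u_t .
\]
So $M$ is a bounded local submartingale under $P^u$, and therefore a submartingale. Hence $Y_t\le E^u[Y_T+\int_t^Th^u_s\,ds\mid\F_t]\le Y^u_t$. In the reversed case, $M$ is a supermartingale.
\end{proof}

\subsection{Existence of optimal controls}

We first construct the processes to which Proposition \ref{key} will be applied. Put
\[
\|z\|_t:=K(1+|x|_t)\,|z\sigma_t^{-1}|,\qquad \kappa:=K^2(1+|x|_T)(1+|x|_T^\alpha).
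\]
Then $\|z\|_t\le\kappa|z|$, and $|\sigma^{-1}\beta|\le\kappa$ for $\beta\in\B$. By \eqref{moments}, $\kappa$ has moments of all orders under $P$. Call $F=F_t(\omega,z)$ a \emph{driver} if it is progressive for each $z$ and
\begin{equation}\label{driver}
|F_t(0)|\le K,\qquad |F_t(z)-F_t(z')|\le\|z-z'\|_t .
\end{equation}
Each $H(\cdot,u)$ is a driver. We write $F(Z)$ for the process $F_t(Z_t)$. Essential extrema of processes are taken for $dt\otimes dP$ on the progressive $\sigma$-field. As in \cite[Proposition 4.4]{DH}, a regular version is obtained from the rational values of $z$.

\begin{lemma}\label{envelope}
For any nonempty family $(F^i)$ of drivers, there is a driver $F$ such that $F(Z)=\essinf_iF^i(Z)$ a.e. for every progressive $Z$. The same holds for $\esssup$.
\end{lemma}

\begin{proof}
Let $G(Z):=\essinf_iF^i(Z)$. By \eqref{driver}, $|G(0)|\le K$ and $|G(Z)-G(Z')|\le\|Z-Z'\|$ a.e. Off a single progressive null set, these bounds hold for all constants $Z,Z'\in\mathbb Q^d$. There, let $F$ be the continuous extension of $G$ from $\mathbb Q^d$ to $\R^d$; on the null set, let $F=0$. Then $F$ is a driver. For progressive $Z$ we have $|F(Z)-G(Z)|\le2\inf_{q\in\mathbb Q^d}\|Z-q\|=0$ a.e. For $\esssup$, change signs.
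\end{proof}

A \emph{solution} of the BSDE with data $(F,\eta)$ is a pair $(Y,Z)$, with $Y$ continuous and adapted, $Z$ progressive and $\int_0^T|Z_t|^2dt<\infty$ a.s., such that
\begin{equation}\label{bsde}
dY_t=-F_t(Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=\eta .
\end{equation}
We call it \emph{bounded} if $Y$ is bounded. The theorem of Pardoux and Peng \cite{PP} gives a solution in $\SH$ whenever $\eta\in L^2(\F_T)$, $F(0)\in\mathcal H^2_T$, and $F$ is progressive and Lipschitz in $z$ with a deterministic constant. We combine it with the usual linearization of the driver (see \cite{EPQ,AIP}).

\begin{proposition}\label{exist}
Let $F$ be a driver and let $\eta$ be $\F_T$-measurable with $|\eta|\le K$. Then \eqref{bsde} has exactly one bounded solution, and this solution belongs to $\SH$.
\end{proposition}

\begin{proof}
For progressive $Z$ and $Z'$ there is $\beta\in\B$ with
\begin{equation}\label{linear}
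F(Z)-F(Z')=(Z-Z')\sigma^{-1}\beta .
\end{equation}
Indeed, with $\zeta:=(Z-Z')\sigma^{-1}$, take $\beta:=(F(Z)-F(Z'))\zeta^{\top}/|\zeta|^2$, and $\beta:=0$ where $\zeta=0$.

\emph{Uniqueness.} For two bounded solutions, \eqref{linear} gives $d(Y-Y')=(Z-Z')\,dW^\beta$. So $Y-Y'$ is a bounded $P^\beta$-martingale that vanishes at $T$. Hence $Y=Y'$, and $Z=Z'$ a.e.

\emph{Existence.} The driver $F^n_t:=\ind_{\{t<\tau_n\}}F_t$ has a deterministic Lipschitz constant. So the BSDE with data $(F^n,\eta)$ has a solution $(Y^n,Z^n)\in\SH$. Apply \eqref{linear} to $F^n$, $Z^n$ and $0$. The resulting $\beta$ vanishes from $\tau_n$ on, so $\sigma^{-1}\beta$ is bounded and $L^\beta_T\in L^2(P)$. The process $Y^n+\int_0^\cdot F^n_t(0)dt$ is a $P^\beta$-local martingale whose supremum lies in $L^2(P)\subset L^1(P^\beta)$. It is therefore a martingale, and $|Y^n|\le R:=K(1+T)$.

Now let $m\ge n$, and let $\beta=\beta^{m,n}$ be given by \eqref{linear} for $F$, $Z^m$ and $Z^n$. Then
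\[
(Y^m-Y^n)_{t\wedge\tau_n}=Y^m_0-Y^n_0+\int_0^{t\wedge\tau_n}(Z^m_s-Z^n_s)\,dW^\beta_s
\]
is a $P^\beta$-martingale bounded by $2R$, and its terminal value vanishes on $A_n$. Put
\[
S_{m,n}:=\sup_t|Y^m_t-Y^n_t|^2+\int_0^T|Z^m_t-Z^n_t|^2dt .
\]
Doob's inequality, It\^o's isometry and \eqref{moments} give
\[
E\big[L^\beta_T\,S_{m,n}\ind_{A_n}\big]\le 5(2R)^2P^\beta(A_n^c)\le Cn^{-2}.
\]
Since $|\sigma^{-1}\beta|\le\kappa$, we have $\sup_{\beta\in\B}E|\log L^\beta_T|<\infty$, so the variables $1/L^\beta_T$ are bounded in $P$-probability. As $A_n\uparrow\Omega$, it follows that $S_{m,n}\to0$ in $P$-probability when $m\ge n\to\infty$.

Thus $(Y^n,Z^n)$ converges in probability, in $\mathcal C([0,T])\times L^2([0,T];\R^d)$, to a progressive pair $(Y,Z)$ with $|Y|\le R$. The stochastic integrals converge uniformly in probability, and $|F^n(Z^n)-F(Z)|\le\kappa|Z^n-Z|$ on $A_n$. So $(Y,Z)$ solves \eqref{bsde}.

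\emph{Integrability.} Let $(Y,Z)$ be any solution with $|Y|_T:=\sup_t|Y_t|\in L^3(P)$. Apply It\^o's formula to $Y^2$ up to $\tau:=\inf\{t:\int_0^t|Z_s|^2ds\ge k\}\wedge T$. Since $2|YF(Z)|\le2K|Y|+2\kappa^2Y^2+\frac12|Z|^2$,
\[
\tfrac12E\int_0^\tau|Z_t|^2dt\le E\big[(1+2T\kappa^2)|Y|_T^2+2KT|Y|_T\big]<\infty .
\]
Letting $k\to\infty$ gives $Z\in\mathcal H^2_T$.
\end{proof}

By Proposition \ref{key}, used in both directions, the bounded solution with data $(H(\cdot,u),g^u)$ has first component $Y^u$. So \eqref{Yu} agrees with the definition of $Y^u$ by a linear BSDE in \cite{DH}.

Let $H^*:=\essinf_uH(\cdot,u)$ be the driver given by Lemma \ref{envelope}, and let $g^*:=\essinf_ug^u$. Let $(Y^*,Z^*)$ be the bounded solution with data $(H^*,g^*)$.

\begin{theorem}[Optimal control]\label{optimal}
Assume {\rm(A1), (A2)} and {\rm(B1)--(B4)}. Then $Y^*_t\le Y^u_t$ for all $u\in\U$ and $t\le T$. If $u^*\in\U$ satisfies $H(Z^*,u^*)=H^*(Z^*)$ a.e. and $g^{u^*}=g^*$ a.s., then
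\[
Y^*_t=Y^{u^*}_t=\essinf_{u\in\U}Y^u_t,\qquad 0\le t\le T,
\]
and so $J(u^*)=\min_{u\in\U}J(u)$.
\end{theorem}

\begin{proof}
Proposition \ref{key} applies to $Y^*$ and any $u$, with $a=H^*(Z^*)$. For $u^*$ it also applies in the reversed direction.
\end{proof}

\subsection{Nearly-optimal controls}

Suppose that $u^\e\in\U$ satisfies $H(Z^*,u^\e)\le H^*(Z^*)+\e$ a.e. and $g^{u^\e}\le g^*+\e$ a.s. The reversed form of Proposition \ref{key}, applied to $Y^*_t+\e(1+T-t)$, gives
\[
Y^{u^\e}_t\le Y^*_t+\e(1+T).
\]
If such a control exists for every $\e>0$, then $Y^*_t=\essinf_uY^u_t$, which is \cite[Proposition 4.6]{DH}. Controls with $J(u^\e)\le\inf_\U J+\e$ exist without this hypothesis, because $|J|\le K(1+T)$ makes the infimum finite.

\section{The zero-sum game}\label{zero-sum}

Let $\U$ and $\V$ be the sets of progressive processes with values in compact metric spaces $U$ and $V$. We make the following assumption.
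\begin{itemize}
\item[(C)] Conditions (B1)--(B4) hold with the action space $U\times V$, at least for laws with a finite second moment.
\end{itemize}
It is implied by (C1)--(C4) of \cite{DH}. In view of Remark \ref{P2}, Section \ref{control} applies to the pair $(u,v)$, regarded as one control. This defines the law $P^{u,v}$ in \eqref{sde}, as well as $g^{u,v}$, $H(z,u,v)$ and $Y^{u,v}$. The payoff \eqref{payoff} is $J(u,v)=Y^{u,v}_0$.

Using Lemma \ref{envelope} twice, define
\begin{align*}
\underline H&:=\esssup_{v\in\V}\essinf_{u\in\U}H(\cdot,u,v), & \underline g&:=\esssup_{v\in\V}\essinf_{u\in\U}g^{u,v},\\
\overline H&:=\essinf_{u\in\U}\esssup_{v\in\V}H(\cdot,u,v), & \overline g&:=\essinf_{u\in\U}\esssup_{v\in\V}g^{u,v}.
\end{align*}
Let $(\underline Y,\underline Z)$ and $(\overline Y,\overline Z)$ be the bounded solutions with data $(\underline H,\underline g)$ and $(\overline H,\overline g)$.

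\begin{theorem}[Value and saddle-point]\label{game}
Assume {\rm(A1), (A2)} and {\rm(C)}. Suppose that $(u^*,v^*)\in\U\times\V$ satisfies
\begin{align}
\underline H(\underline Z)&=\essinf_{u\in\U}H(\underline Z,u,v^*)=\esssup_{v\in\V}H(\underline Z,u^*,v)\quad\text{a.e.},\label{spH}\\
\underline g&=\essinf_{u\in\U}g^{u,v^*}=\esssup_{v\in\V}g^{u^*,v}\quad\text{a.s.}\label{spg}
\end{align}
Then $(u^*,v^*)$ is a saddle-point of $J$ and, for every $t\le T$, almost surely,
\[
\underline Y_t=\overline Y_t=Y^{u^*,v^*}_t=\essinf_{u\in\U}\esssup_{v\in\V}Y^{u,v}_t=\esssup_{v\in\V}\essinf_{u\in\U}Y^{u,v}_t .
\]
\end{theorem}

\begin{proof}
By \eqref{spH} and \eqref{spg}, for all $u$ and $v$,
\begin{equation}\label{ineq}
H(\underline Z,u^*,v)\le\underline H(\underline Z)\le H(\underline Z,u,v^*),\qquad g^{u^*,v}\le\underline g\le g^{u,v^*}.
\end{equation}
Apply Proposition \ref{key} to $\underline Y$, once with the control $(u,v^*)$ and once, in reversed form, with $(u^*,v)$. This gives
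\[
Y^{u^*,v}_t\le\underline Y_t\le Y^{u,v^*}_t .
\]
Choosing $(u,v)=(u^*,v^*)$ shows that $\underline Y_t=Y^{u^*,v^*}_t$. At $t=0$ the two inequalities are then the saddle-point property. Moreover,
\[
\essinf_u\esssup_vY^{u,v}_t\le\esssup_vY^{u^*,v}_t\le\underline Y_t\le\essinf_uY^{u,v^*}_t\le\esssup_v\essinf_uY^{u,v}_t .
\]
The last term never exceeds the first, so all five are equal.

It remains to identify $\overline Y$. The same chain of inequalities, applied to \eqref{ineq}, gives $\overline H(\underline Z)=\underline H(\underline Z)$ and $\overline g=\underline g$. So $(\underline Y,\underline Z)$ is also the bounded solution with data $(\overline H,\overline g)$, that is, $\overline Y=\underline Y$.
\end{proof}

\begin{remark}
The equalities $\overline H(\underline Z)=\underline H(\underline Z)$ and $\overline g=\underline g$, which we derived, are among the hypotheses of \cite[Theorem 5.3]{DH}. Condition \eqref{spH} is imposed there for every $t<T$. If its essential extrema are read under $P$ for each fixed $t$, then \eqref{ineq} still holds a.e., by Fubini's theorem, and the proof uses nothing more.
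\end{remark}

\noindent\textbf{Final remark.} In Theorem \ref{game}, the bounded solution cannot be replaced by an arbitrary solution in $\SH$. Indeed, uniqueness in that space, which is asserted in \cite[Proposition 4.3]{DH}, can fail. The cause is a strict local martingale, a mechanism studied for BSDEs by Xing \cite{Xi}.

Take $d=2$, $T=4$, $\xi=0$ and $c_t:=(1+(x^1_t)^2)^{1/2}$, and let
\[
\sigma_t=\operatorname{diag}(c_t,1),\qquad f_t=(0,3c_t)^\top,\qquad h=g=0 .
\]
These data satisfy (A1), (A2) and (C), as well as (C1)--(C4) of \cite{DH}. Nothing depends on the controls, so \eqref{spH} and \eqref{spg} hold along any $Z$, and the value of the game is $0$. Put $B:=W^f$ and $\Lambda:=\mathcal E\big(\int_0^\cdot c\,d(B^1+B^2)\big)$. Since $B^1=W^1$ and $dB^2=dW^2-3c\,dt$, we have
\[
\Lambda^4=\mathcal E\Big(4\int_0^\cdot c\,d(W^1+W^2)\Big).
\]
Hence $P(\sup_t\Lambda_t>r)\le r^{-4}$, and $\sup_t\Lambda_t\in L^3(P)$.

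We claim that $E^f[\Lambda_T]<1$. Otherwise $\Lambda_T\,dP^f$ is a probability under which $dx^1_t=c_t^2\,dt+c_t\,dB'_t$ for a Brownian motion $B'$. Then
\[
d\arctan x^1_t=\big(1-x^1_t/c_t^2\big)\,dt+c_t^{-1}dB'_t .
\]
The drift is at least $\frac12$ and $c^{-1}$ is bounded. So $\arctan x^1_T$ has mean at least $2>\pi/2$, which is impossible.

Now let $Y_t:=\Lambda_t-E^f[\Lambda_T\mid\F_t]$. This is a $P^f$-local martingale with $0\le Y\le\Lambda$ and $Y_T=0<Y_0$. Martingale representation for $L^fY$ under $P$ and It\^o's formula give $dY_t=Z_t\,dB_t$ for some $Z$. Thus $(Y,Z)$ solves \eqref{bsde} with the driver $\underline H_t(z)=z\sigma_t^{-1}f_t$ and the terminal value $\underline g=0$. By the last step in the proof of Proposition \ref{exist}, it belongs to $\SH$. Yet $Y_0>0$ is not the value of the game.

\end{document}
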